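\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\CX}{C_{\mathbf{X}}}
\newcommand{\gap}{\epsilon_{gen}(\mathcal{A}_{\mathcal{S}})}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Generalization Bounds for Deep Graph Convolutional Networks\\
at Any Training Time and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph convolutional networks (GCNs) are trained for many iterations on a small
fraction of the nodes of a graph. Yang, Li, Feng and Zhuang bounded the
generalization gap of a GCN with $K$ hidden layers, after $T$ steps of
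stochastic gradient descent (SGD) on $m$ samples, by a quantity exponential in
$T$. Under the same assumptions we prove the bound
$\widetilde O(K\sqrt{n_*/m})$. The effective dimension $n_*$ is an explicit
function of the depth and of the norms of the filter, weights and features. It
does not involve $T$, the learning rate, the widths or the number of nodes. At
each fixed depth the bound is optimal up to logarithms, and for large feature
norm it is attained by SGD itself. The optimal dependence on the Frobenius norm
of the features is the power $(K+1)/(K+2)$. Consequently, for bounded features,
filter and weights, $\widetilde O(N^{(K+1)/(K+2)})$ labels suffice on every
graph with $N$ nodes. The proof encloses the hidden features of all networks in
a small family of ellipsoids, built one layer at a time by spectral
sparsification.
\end{abstract}

\section{Introduction}

Graph convolutional networks \cite{KW} are a standard model for predicting the
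labels of nodes from their features and the edges between them. Typically only
a few percent of the nodes are labelled, and training passes over them many
times. A theory of generalization for GCNs should therefore allow both a small
label rate and a long training time.

Verma and Zhang \cite{VZ} studied single-layer GCNs through algorithmic
stability. Yang, Li, Feng and Zhuang \cite{YLFZ} extended the analysis to $K$
hidden layers, assuming a smooth activation, a smooth bounded loss, and weights
of spectral norm at most $B$. Their main theorem bounds the gap after $T$ steps
by a quantity of order $(1+\eta\kappa)^T/\sqrt m$. Here $\eta$ is the learning
rate, and $\kappa$ is at least of order $(B\alpha_\sigma C_g)^{2K}C_g^2\CX^2$,
where $\alpha_\sigma$ is the Lipschitz constant of the activation, $C_g$ is the
norm of the filter and $\CX=\|\X\|_F$. The guarantee thus expires after
$O(\log m)$ steps. It also deteriorates with the size of the graph, because
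$N$ unit feature vectors have $\CX^2=N$.

In this paper we determine what these assumptions imply for unrestricted
training time. A short argument already removes $T$: the vector of all
predictions lies in a Euclidean ball of radius
$(B\alpha_\sigma C_g)^{K+1}\CX$. The resulting product-of-norms bound is of
order $\sqrt{N/m}$ for unit features, so it still asks for more labels than
there are nodes. We show that the product of norms is not the true rate. For
fixed depth, $B\alpha_\sigma C_g\ge1$ and large $\CX$, the worst-case gap is
\[
 \min\Big\{1,\ \frac{(B\alpha_\sigma C_g)^{(K+1)/2}\,\CX^{(K+1)/(K+2)}}{\sqrt m}\Big\}
\]
up to constants and logarithms. Our contributions are the following.
\begin{itemize}
\item Under the assumptions of \cite{YLFZ}, we bound the gap by
$\widetilde O(K\sqrt{n_*/m})$ for every graph, width, learning rate and number
of iterations (Theorem~\ref{thm:main}).
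\item We prove a matching lower bound on uniform convergence for every
nonlinear activation with $\sigma'(0)\ne0$, including tanh and ELU
(Theorem~\ref{thm:class}).
\item We construct instances on which SGD, training all layers, attains the
bound up to logarithms (Theorem~\ref{thm:sgd}). The exponents displayed above
therefore cannot be lowered by an analysis specific to SGD.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim}
fixes the setting. Section~\ref{sec:main} states the results and outlines the
argument. Section~\ref{sec:impl} gives two consequences, and
Section~\ref{sec:concl} lists what remains open. Full proofs are in the
appendices.

\section{Related Work}\label{sec:related}

\textbf{Algorithmic Stability.} The analyses in \cite{VZ,YLFZ} follow Hardt,
Recht and Singer \cite{HRS}: they couple two runs on neighbouring samples and
allow their distance to grow by a constant factor at each step. Cong et al.\
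\cite{CRM} use transductive stability for full-batch training, and their bound
also increases with $T$. We keep the model and assumptions of \cite{YLFZ}, but
do not compare trajectories.

\textbf{Rademacher Complexity and Covering Numbers.} Lv \cite{Lv} gives upper
and lower bounds for one hidden layer. Esser et al.\ \cite{EVG} treat deep GCNs
through the maximum absolute row sums of the filter and the weights, which
spectral norms do not control independently of dimension. The bounds of Tang
and Liu \cite{TL} and of Keriven and Viegas \cite{KV} involve the number of
parameters. Closest in its assumptions is the work of Martirosyan et al.\
\cite{MMTGM}. They bound the Gaussian complexity of spectral graph networks
through the layer norms and the spectral energy of the features, with a sharper
estimate for linear networks. The product-of-norms bound mentioned above is of
this kind, and we claim no novelty for it. Our result is a polynomial
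improvement on that bound for nonlinear networks, with the optimal exponents.

\textbf{Other Methodologies.} PAC-Bayesian bounds for graph networks
\cite{LUZ,JLSZ} involve widths and Frobenius norms of the weights. For
feedforward networks, the bounds of \cite{BFT,DG,MS} and the recent width-free
bound of Shamir \cite{Sh} also constrain a second norm besides the spectral
norm. Vardi, Shamir and Srebro \cite{VSS} discovered that smoothness can make
spectral constraints sufficient. They proved this for one hidden layer with
suitable analytic activations, and for deep networks with power activations.
Our activation need only have a Lipschitz derivative, the depth is arbitrary,
and the filter may mix all the inputs at every layer.

We borrow several tools. Lemma~\ref{lem:dict} is a variant of Zhang's
sup-norm covering argument \cite{Zh}. Combining sup-norm covers with smoothness
is an idea of Srebro, Sridharan and Tewari \cite{SST}. Lemma~\ref{lem:sparse}
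uses the lower barrier of Batson, Spielman and Srivastava \cite{BSS}; related
dimension-free statements appear in \cite{CNW}. Describing a layer by a few of
its neurons is also the strategy of \cite{Sh}. Our lower bounds iterate the
observation of \cite{VSS} that an entrywise nonlinearity can greatly increase
the spectral norm of a sign matrix. The analysis of SGD uses a conservation law
of the type found by Du, Hu and Lee \cite{DHL}.

\section{Preliminaries and Notations}\label{sec:prelim}

We write $\|\cdot\|_2$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for
the Frobenius norm. The relation $P\preceq Q$ means that $Q-P$ is positive
semidefinite (PSD). Scalar functions act entrywise. The letter $C$ without a
subscript denotes an absolute constant, which may change from line to line.

\subsection{Deep Graph Convolutional Networks}

Fix a graph on $N$ nodes, features $\X\in\R^{N\times d_0}$ and a filter
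$g(\mathbf L)\in\R^{N\times N}$, not necessarily symmetric. Put
$\CX=\|\X\|_F$ and $C_g=\|g(\mathbf L)\|_2$. A GCN with $K\ge1$ hidden layers
computes
\[
 \X^{(0)}=\X,\qquad
 \X^{(k)}=\sigma\big(g(\mathbf L)\X^{(k-1)}\W^{(k)}\big),\quad k=1,\dots,K+1,
\]
where $\W^{(k)}\in\R^{d_{k-1}\times d_k}$ and $d_{K+1}=1$. Its parameter is
$\theta=(\W^{(1)},\dots,\W^{(K+1)})$ and its vector of predictions is
$f_\theta=\X^{(K+1)}\in\R^N$. Let
$\Theta_B=\{\theta:\max_k\|\W^{(k)}\|_2\le B\}$.

\subsection{The SGD Algorithm}

The sample $\mathcal S=\{(v_j,y_j)\}_{j=1}^m$ consists of independent
node--label pairs from a distribution $\mathcal D$. For $f\in\R^N$ define
\[
 R(f)=\E_{(v,y)\sim\mathcal D}\,\ell(f(v),y),\qquad
 R_{emp}(f)=\frac1m\sum_{j=1}^m\ell(f(v_j),y_j).
\]
Starting from a fixed $\theta_0$, SGD draws independent uniform indices $j_t$
and sets
$\theta_t=\theta_{t-1}-\eta\nabla_\theta\ell(f_{\theta_{t-1}}(v_{j_t}),y_{j_t})$.
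As in \cite{YLFZ}, the generalization gap is
\[
 \gap=\E_{\mathcal A}\big[R(f_{\theta_T})-R_{emp}(f_{\theta_T})\big],
\]
where the expectation is over the indices.

\subsection{Covers of the Prediction Vectors}

The following standard estimate takes the place of the stability lemma of
\cite{YLFZ}. Its proof is in Appendix~A.

\begin{lemma}\label{lem:gap}
Let $\mathcal F\subset\R^N$ be a nonrandom set covered by at most $e^h$
Euclidean balls of radius $\varepsilon$. Suppose that $0\le\ell\le M$ and that
$\ell$ is $\alpha_\ell$-Lipschitz in its first argument. Then, with probability
at least $1-\delta$,
\[
 \sup_{f\in\mathcal F}\big(R(f)-R_{emp}(f)\big)\le
 \frac1{\sqrt m}\bigg(2\alpha_\ell\varepsilon+M\sqrt{\frac h2}
 +M\sqrt{\frac{\log(1/\delta)}2}\bigg).
\]
\end{lemma}

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

The assumptions are those of \cite{YLFZ}. All constants are positive.

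\textbf{Assumption 1.} The activation $\sigma$ is $\alpha_\sigma$-Lipschitz,
its derivative is $\nu_\sigma$-Lipschitz, and $\sigma(0)=0$.

\textbf{Assumption 2.} The loss $\ell:[y_{\min},y_{\max}]^2\to[0,M]$ is
continuous. In its first argument it is $\alpha_\ell$-Lipschitz and has a
$\nu_\ell$-Lipschitz derivative.

\textbf{Assumption 3.} The iterates $\theta_0,\dots,\theta_T$ lie in
$\Theta_B$.

\smallskip
To define the risks on all of $\R^N$, we clip the first argument of $\ell$ to
$[y_{\min},y_{\max}]$. This preserves $M$ and $\alpha_\ell$. Our upper bounds
do not use $\nu_\ell$.

\subsection{Generalization Gap}

Put
\[
 \lambda=B\alpha_\sigma C_g,\qquad
 r=\frac{\alpha_\ell}{M}\lambda^{K+1}\CX,\qquad
 r_k=\frac{\nu_\sigma}{\alpha_\sigma^2}\lambda^k\CX\quad(0\le k\le K+1).
\]
On $\Theta_B$ each layer is $\lambda$-Lipschitz for the Frobenius norm and maps
$0$ to $0$, so $\|\X^{(k)}\|_F\le\lambda^k\CX$. Thus $r$ measures the output on
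the scale of the loss, and $r_k$ measures layer $k$ on the scale at which
$\sigma$ bends.

\begin{definition}[Effective dimension]
The number $n_*$ is the largest $t\in(0,r^2]$ such that
\begin{equation}\label{eq:nstar}
 t^2\le r^2\prod_{k=1}^K\Big(1+\frac{r_k^2}{t}\Big).
\end{equation}
We also set $\Lambda=\log(2+K+n_*)$ and $\Gamma=(K+1)\eta(Mr/B)^2$.
\end{definition}

\begin{theorem}[Generalization gap for deep GCNs]\label{thm:main}
Let Assumptions 1--3 hold and let $\delta\in(0,1)$. With probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
 \gap\le\sup_{\theta\in\Theta_B}\big(R(f_\theta)-R_{emp}(f_\theta)\big)
 \le\frac M{\sqrt m}\bigg\{CK\Lambda^2\sqrt{n_*}
 +\sqrt{\frac{\log(1/\delta)}2}\bigg\}.
\end{equation}
The term $CK\Lambda^2\sqrt{n_*}$ may be replaced by $2r$. In the bound on
$\gap$ it may also be replaced by $2\Gamma T/M$.
\end{theorem}

\noindent\textbf{Remarks.}
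\begin{itemize}
\item \textbf{The role of $T$.} Written out through their Lemma~1 and
Theorem~2, the bound of Yang et al.\ \cite{YLFZ} is
\[
 2\mu+(4m\mu+M)\sqrt{\frac{\log(1/\delta)}{2m}},\qquad
 \mu=\frac\Gamma m\sum_{t=0}^{T-1}(1+\eta\kappa)^t,
\]
where $\kappa=(K+1)\kappa_1+\kappa_2$ in their notation. Since
$m\mu\ge\Gamma T$, the last assertion of Theorem~\ref{thm:main} is at least as
strong for all parameter values when $\delta\le e^{-1/2}$. The bound
\eqref{eq:main} does not grow with $T$ at all.

\item \textbf{The role of $\CX$.} Let $\bar r=\max\{r,r_1,\dots,r_K\}$. Since
$n_*\le\bar r^2$, inequality \eqref{eq:nstar} gives
$n_*^2\le\bar r^2(2\bar r^2/n_*)^K$. Hence
\begin{equation}\label{eq:simple}
 \sqrt{n_*}\le\sqrt2\;\bar r^{\,(K+1)/(K+2)}.
\end{equation}

\item \textbf{The role of $B$ and $C_g$.} If $\lambda\ge1$ and $\CX\ge1$, then
\begin{equation}\label{eq:explicit}
 \sqrt{n_*}\asymp\max_{0\le j\le K}
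 \big(\lambda^{K+1-j/2}\,\CX\big)^{\frac{j+1}{j+2}},
\end{equation}
with constants depending on $K,\alpha_\sigma,\nu_\sigma,\alpha_\ell,M$ (see
Appendix~C). The maximizing $j$ counts the hidden layers in which the signal is
large enough for the nonlinearity to matter. When
$\CX\ge\lambda^{(K-1)(K+2)/2}$ it is $j=K$. Table~\ref{tab:comp} compares the
bounds in this range.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Leading coefficient of $m^{-1/2}$ at fixed depth, for $\lambda\ge1$,
$\CX\ge\lambda^{(K-1)(K+2)/2}$ and $m\ge n_*$.}\label{tab:comp}
\smallskip
\begin{tabular}{lll}
\toprule
Result & Type & Coefficient\\
\midrule
Yang et al.\ \cite{YLFZ} & upper & $\Gamma\sum_{t<T}(1+\eta\kappa)^t$\\
Product of norms & upper & $\lambda^{K+1}\CX$\\
Theorem~\ref{thm:main} & upper & $\lambda^{(K+1)/2}\CX^{(K+1)/(K+2)}\Lambda^2$\\
Theorem~\ref{thm:class} & lower & $\lambda^{(K+1)/2}\CX^{(K+1)/(K+2)}$\\
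\bottomrule
\end{tabular}
\end{table}

\subsection{Covering Upper Bound}

Inequality \eqref{eq:main} follows from Lemma~\ref{lem:gap} and the next
theorem.

\begin{theorem}[Covers of deep GCNs]\label{thm:cover}
Under Assumption 1, the set $\{f_\theta:\theta\in\Theta_B\}$ is covered by at
most $\exp(CK^2\Lambda^4n_*)$ Euclidean balls of radius
$3(M/\alpha_\ell)\sqrt{n_*}$.
\end{theorem}

\noindent\textbf{Proof Sketch for Theorem~\ref{thm:cover}.} The hidden matrices
have arbitrarily many columns, so they admit no cover of width-independent
size. Instead of approximating a hidden matrix $H$, we record only a PSD matrix
$P$ with $HH^\top\preceq P$. This relation survives right multiplication of $H$
by any contraction, so the weights never have to be described. What must be
controlled is the trace of $P$ and the number of matrices $P$ that are needed.
\begin{itemize}
\item \textbf{Step 1:} Approximate each single neuron, uniformly over the
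nodes, at a sequence of scales (Lemma~\ref{lem:dict}).
\item \textbf{Step 2:} At each scale, dominate the contribution of all neurons
by that of a few (Lemma~\ref{lem:sparse}). A neuron costs more to describe at a
fine scale, but fewer are needed there. The two effects cancel, and this gives
Lemma~\ref{lem:layer}.
\item \textbf{Step 3:} Iterate over the layers. Layer $k$ multiplies the
normalized trace by about $1+r_k^2/n_*$, which produces the product in
\eqref{eq:nstar}.
\end{itemize}

\begin{lemma}\label{lem:dict}
Let $P\in\R^{q\times q}$ be PSD with positive diagonal, and let $j\ge0$ be an
integer. There is a set $\mathcal C_j\subset\R^q$ of size at most
$(2q+1)^{4^j}$ with the following property. For each $z$ with
$zz^\top\preceq P$ there is $z^{[j]}\in\mathcal C_j$ such that, for every $i$,
the number $z^{[j]}_i$ lies between $0$ and $z_i$, and
$|z_i-z_i^{[j]}|\le2^{1-j}\sqrt{P_{ii}}$. One may take $\mathcal C_0=\{0\}$.
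\end{lemma}

\begin{lemma}\label{lem:sparse}
Let $x_1,\dots,x_p$ be vectors of norm at most one, and let
$\Sigma=\sum_i\pi_ix_ix_i^\top$ with $\pi_i\ge0$ and $\sum_i\pi_i\le1$. For
every integer $s\ge1$ there are indices $i_1,\dots,i_s$, possibly repeated,
such that
\[
 \Sigma\preceq\frac3s\Big(I+\sum_{t=1}^sx_{i_t}x_{i_t}^\top\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:layer}
Let $\rho:\R\to\R$ satisfy $\rho(0)=0$ and $|\rho'(z)|\le\min\{2,|z|\}$. Let
$P\in\R^{q\times q}$ be PSD with positive diagonal, let $b>0$, and let $J\ge1$
be an integer. There is a family $\mathcal Q$ of PSD matrices with
\[
 \log|\mathcal Q|\le2J4^J\log(2q+1),\qquad
 \max_{Q\in\mathcal Q}\tr Q\le48(J+1)^2b^2\big(1+4^{-J}\tr P\big),
\]
and with the following property. If a matrix $Z$, with any number of columns,
satisfies $ZZ^\top\preceq P$ and $\|Z\|_F\le b$, then
$\rho(Z)\rho(Z)^\top\preceq Q$ for some $Q\in\mathcal Q$.
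\end{lemma}

These lemmas are proved in Appendix~B. Theorems~\ref{thm:cover}
and~\ref{thm:main} are proved in Appendix~C.

\subsection{Lower Bounds}

The first lower bound shows that $n_*$ is the correct function of $B$, $C_g$
and $\CX$ jointly.

\begin{theorem}[Sharpness of the uniform bound]\label{thm:class}
Let $\sigma$ satisfy Assumption 1, with $\sigma$ not linear and
$\sigma'(0)\ne0$. Let $\ell$ be the squared loss on $[-1,1]^2$, with
$M=\alpha_\ell=4$. There is $c=c(\sigma,K)>0$ with the following property. For
all $m,B,C_g,\CX$ with $n_*\ge1/c$, there are a graph, a filter and features
with these norms, widths, and a distribution $\mathcal D$, such that
\[
 \E_{\mathcal S}\sup_{\theta\in\Theta_B}\big(R(f_\theta)-R_{emp}(f_\theta)\big)
 \ge c\min\big\{1,\sqrt{n_*/m}\big\}.
\]
\end{theorem}

SGD might conceivably avoid the networks responsible for this bound. The second
lower bound shows that in general it does not.

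\begin{theorem}[Sharpness for SGD]\label{thm:sgd}
Set $\alpha_\sigma=\nu_\sigma=\alpha_\ell=\nu_\ell=M=1$. There is $c=c(K)>0$
with the following property. Let $m,B,C_g,\CX$ satisfy
$\bar n:=\min\{n_*,m\}\ge1/c$ and
\begin{equation}\label{eq:regime}
 \lambda\le1\qquad\text{or}\qquad \CX\ge2^{K/2}\lambda^{(K-1)(K+2)/2}.
\end{equation}
Then there are an activation, a loss, a GCN with these norms, a distribution
$\mathcal D$, an initialization, a learning rate and a number of iterations for
which Assumptions 1--3 hold for every sample and every run of SGD, and
\[
 \gap\ge\frac{c}{\log\bar n}\sqrt{\frac{\bar n}m}
\]
with probability at least $4/5$.
\end{theorem}

The proofs are in Appendices D and E.

\section{Theoretical Implications}\label{sec:impl}

\subsection{A Vanishing Label Rate Suffices on Every Graph}

\begin{corollary}\label{cor:labels}
Fix $K$, $B$, $C_g$, $\delta$ and the constants of Assumptions 1 and 2. If the
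node features have mean squared norm at most one, then with probability at
least $1-\delta$,
\[
 \gap=O\bigg(\log^2(2N)\sqrt{\frac{N^{(K+1)/(K+2)}}{m}}\bigg),
\]
uniformly in the graph, $\mathcal D$, the widths, $\eta$ and $T$. In general
the exponent $(K+1)/(K+2)$ cannot be lowered.
\end{corollary}

\begin{proof}
We have $\CX\le\sqrt N$, so \eqref{eq:main} and \eqref{eq:simple} give the
bound. For sharpness, apply Theorem~\ref{thm:sgd} with $\lambda=1$ and
$\CX=\sqrt N$, where $N$ is large. By \eqref{eq:explicit},
$n_*\asymp N^{(K+1)/(K+2)}$. The instance built in Appendix~E has at most
$n_*\le N$ nodes. Pad it to $N$ nodes with isolated nodes that have zero
features and are never sampled.
\end{proof}

For the usual two-layer GCN ($K=1$), this means that $\widetilde O(N^{2/3})$
labels suffice. No assumption on degrees, homophily or a spectral gap is
needed.

\subsection{Other Optimizers and Norms Measured after Training}

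The supremum in \eqref{eq:main} covers any optimizer whose final iterate lies
in $\Theta_B$. This includes Adam, which is used in the experiments of
\cite{YLFZ}. Moreover, $B$ need not be known in advance. Apply the uniform
bound with $B=2^i$ and confidence parameter $\delta/((i+1)(i+2))$ for each
integer $i\ge0$. With probability at least $1-\delta$ all these bounds hold
together. One may then choose $i$ from the trained weights, and Assumption~3 is
no longer required.

\section{Conclusion and Further Remarks}\label{sec:concl}

Under the assumptions of \cite{YLFZ}, the worst-case uniform generalization gap
of a GCN of fixed depth is $\min\{1,\sqrt{n_*/m}\}$ up to logarithms. Training
time and width play no role. Depth enters through the product of norms and also
through the exponent of the feature norm.

Three points remain open. First, the constants in our lower bounds depend on
$K$, so we do not claim that the factor $K\Lambda^2$ is optimal. Second,
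Theorem~\ref{thm:sgd} uses condition \eqref{eq:regime} and a specially built
activation and loss. We do not know whether SGD attains the same rate with
tanh. Third, our hard instances are graphs without edges. They show that the
norms appearing in \cite{YLFZ} allow no better bound, but further information
about the graph may give smaller ones.

\appendix

\section*{Appendix A: Proof of Lemma~\ref{lem:gap}}

Consider one ball, with centre $f_0$. Let $\xi_1,\dots,\xi_m$ be independent
uniform signs, and let $\mathbf e_v$ be the coordinate vectors of $\R^N$. By
symmetrization and contraction \cite[Lemmas 26.2 and 26.9]{SSBD}, the expected
supremum of $R-R_{emp}$ over the ball is at most
\[
 \frac{2\alpha_\ell}m\,\E\sup_{\|u\|_2\le\varepsilon}\sum_j\xi_j(f_0+u)(v_j)
 =\frac{2\alpha_\ell\varepsilon}m\,\E\Big\|\sum_j\xi_j\mathbf e_{v_j}\Big\|_2
 \le\frac{2\alpha_\ell\varepsilon}{\sqrt m}.
\]
Changing one sample changes the supremum by at most $M/m$. By McDiarmid's
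inequality, the supremum exceeds its mean by more than
$M\sqrt{(h+\log(1/\delta))/(2m)}$ with probability at most $\delta e^{-h}$. A
union bound over the balls finishes the proof. \qed

\section*{Appendix B: Proofs of Lemmas~\ref{lem:dict}, \ref{lem:sparse}
and~\ref{lem:layer}}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
The condition $zz^\top\preceq P$ means that $z=P^{1/2}u$ for some $u$ with
$\|u\|_2\le1$. The vectors $a_i=P^{1/2}\mathbf e_i/\sqrt{P_{ii}}$ have norm
one, and $z_i=\sqrt{P_{ii}}\langle a_i,u\rangle$. In particular
$|z_i|\le\sqrt{P_{ii}}$, which settles the case $j=0$.

For $j\ge1$, start from $\hat u=0$. While some $i$ has
$|\langle a_i,u-\hat u\rangle|>2^{-j}$, add $\pm2^{-j}a_i$ to $\hat u$, using
the sign of this inner product. Each step decreases $\|u-\hat u\|_2^2$ by more
than $4^{-j}$, so there are at most $4^j$ steps. Hence the final vector
$\hat z=P^{1/2}\hat u$ takes at most $(2q+1)^{4^j}$ values. It satisfies
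$|\hat z_i-z_i|\le2^{-j}\sqrt{P_{ii}}$ for all $i$. The vector with entries
\[
 z_i^{[j]}=\operatorname{sign}(\hat z_i)
 \max\big\{0,\,|\hat z_i|-2^{-j}\sqrt{P_{ii}}\big\}
\]
has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Call a matrix $A$ admissible if $A\succ0$ and $\tr(\Sigma A^{-1})\le1$. The
identity is admissible. We show that if $A$ is admissible, then so is
$A-\Sigma/3+x_ix_i^\top$ for some $i$. After $s$ steps we obtain
$I-\frac s3\Sigma+\sum_tx_{i_t}x_{i_t}^\top\succ0$, which is the claim.

Admissibility implies $\Sigma\preceq A$, so
$A_1:=A-\Sigma/3\succeq\frac23A$. Let $\mu_l\ge0$ be the eigenvalues of
$A_1^{-1/2}\Sigma A_1^{-1/2}$. Then $\sum_l\mu_l\le3/2$, and
\begin{equation}\label{eq:barrier}
 1\ge\tr(\Sigma A^{-1})=\sum_l\frac{\mu_l}{1+\mu_l/3}
 \ge\sum_l\mu_l-\frac13\sum_l\mu_l^2 .
\end{equation}
Put $b_i=x_i^\top A_1^{-1}\Sigma A_1^{-1}x_i$ and $c_i=1+x_i^\top A_1^{-1}x_i$.
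We have $\sum_i\pi_ib_i=\sum_l\mu_l^2$ and $\sum_i\pi_ic_i\le5/2$. So some $i$
has $b_i/c_i\ge\frac25\sum_l\mu_l^2$. For this $i$, the Sherman--Morrison
formula and \eqref{eq:barrier} give
\[
 \tr\big(\Sigma(A_1+x_ix_i^\top)^{-1}\big)=\sum_l\mu_l-\frac{b_i}{c_i}\le1.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Every column $z$ of $Z$ satisfies $zz^\top\preceq P$. Take
$z^{[0]}=0,z^{[1]},\dots,z^{[J]}$ from Lemma~\ref{lem:dict}, and set
$z^{[J+1]}=z$. For $1\le j\le J+1$, let $V_j$ be the matrix obtained by
replacing each column $z$ with
\[
 v=\rho(z^{[j]})-\rho(z^{[j-1]}).
\]
Then $\rho(Z)=\sum_jV_j$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 \rho(Z)\rho(Z)^\top\preceq(J+1)\sum_{j=1}^{J+1}V_jV_j^\top .
\end{equation}

Both $z_i^{[j]}$ and $z_i^{[j-1]}$ lie between $0$ and $z_i$, and both are
within $2^{2-j}\sqrt{P_{ii}}$ of $z_i$. Their distance is therefore at most
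$\min\{2^{2-j}\sqrt{P_{ii}},|z_i|\}$. Between them we have
$|\rho'|\le\min\{2,|z_i|\}$. It follows that
\[
 |v_i|\le2^{2-j}\sqrt{P_{ii}}\,|z_i|\qquad\text{and}\qquad|v_i|\le2|z_i|.
\]
Let $D_j=4^{2-j}\diag(P_{11},\dots,P_{qq})$ and define the norm
\[
 \|v\|_{(j)}=\max\big\{\|D_j^{-1/2}v\|_2,\ \tfrac12\|v\|_2\big\}.
\]
We have shown that $\|v\|_{(j)}\le\|z\|_2$. Hence the sum of $\|v\|_{(j)}^2$
over the columns of $V_j$ is at most $b^2$.

For $j=J+1$ this gives $V_jV_j^\top\preceq Q_{J+1}:=b^2D_{J+1}$. This matrix
does not depend on $Z$, and its trace is $4b^24^{-J}\tr P$.

Now let $j\le J$. Write $\hat v=v/\|v\|_{(j)}$, with $\hat v=0$ when $v=0$.
Apply Lemma~\ref{lem:sparse} to the vectors $D_j^{-1/2}\hat v$, with weights
$\|v\|_{(j)}^2/b^2$ and with $s=4^{J-j}$. After conjugating by $D_j^{1/2}$ we
obtain $s$ normalized columns $\hat v^{1},\dots,\hat v^{s}$ such that
\[
 V_jV_j^\top\preceq Q_j:=\frac{3b^2}{s}
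 \Big(D_j+\sum_{t=1}^s\hat v^{t}(\hat v^{t})^\top\Big).
\]
Since $\|\hat v\|_2\le2$, we have $\tr Q_j\le48b^24^{-J}\tr P+12b^2$.

Each $\hat v$ is determined by an element of
$\mathcal C_j\times\mathcal C_{j-1}$. As $Z$ varies, $Q_j$ therefore takes at
most $(2q+1)^{2\cdot4^js}=(2q+1)^{2\cdot4^J}$ values. Let $\mathcal Q$ consist
of all matrices $(J+1)\sum_{j=1}^{J+1}Q_j$ that arise. It has the stated size
and traces, and \eqref{eq:cs} gives the domination.
\end{proof}

\section*{Appendix C: Proofs of Theorems~\ref{thm:cover} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
We have $\|f_\theta\|_2\le Mr/\alpha_\ell$, so one ball suffices if $n_*=r^2$.
Assume that $n_*<r^2$. Then \eqref{eq:nstar} is an equality at $t=n_*$. This
implies $r\le n_*<r^2$, and hence
\begin{equation}\label{eq:sizes}
 1<r\le n_*,\qquad r_k^2\le n_*^3\quad(1\le k\le K).
\end{equation}

\emph{Normalization.} Put
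$\bar\sigma(z)=\nu_\sigma\alpha_\sigma^{-2}\sigma(\alpha_\sigma z/\nu_\sigma)$
and
\[
 H_k=\nu_\sigma\alpha_\sigma^{-2}\X^{(k)},\qquad
 G=\alpha_\sigma B\,g(\mathbf L),\qquad U_k=\W^{(k)}/B.
\]
Then $H_k=\bar\sigma(GH_{k-1}U_k)$, with $\|G\|_2=\lambda$, $\|U_k\|_2\le1$ and
$\|H_0\|_F=r_0$. Both $\bar\sigma$ and $\bar\sigma'$ are $1$-Lipschitz. Write
$\bar\sigma(z)=az+\rho(z)$ with $a=\bar\sigma'(0)\in[-1,1]$. The function
$\rho$ satisfies the hypothesis of Lemma~\ref{lem:layer}.

\emph{Parameters.} Let $J$ be the least positive integer such that
\[
 4^J\ge\Xi\,n_*,\qquad\text{where }\Xi=48(K+1)(J+1)^2 .
\]
By minimality, $4^J\le4\Xi n_*$ and $J\le C\Lambda$. Define $\tau_0=1$ and
\[
 \tau_k=\Big(1+\frac1K\Big)\Big(1+\frac{r_k^2}{n_*}\Big)\tau_{k-1}+\Xi .
\]
This sequence increases, and the equality in \eqref{eq:nstar} gives
\begin{equation}\label{eq:tau}
 \tau_K\le e(1+K\Xi)\,n_*^2/r^2 .
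\end{equation}
Finally, set $\zeta=1/(Kr)$ and $q=\lceil e(1+K\Xi)K^2n_*^5\rceil$. Note that
$\log(2q+1)\le C\Lambda$.

\emph{Induction over the layers.} For $0\le k\le K$ we construct a family
$\mathcal P_k$ of PSD $N\times N$ matrices, independent of $\theta$, with
\[
 \log|\mathcal P_k|\le2kJ4^J\log(2q+1),\qquad
 \max_{P\in\mathcal P_k}\tr P\le\tau_kr_k^2 .
\]
For every $\theta\in\Theta_B$ there will be $P\in\mathcal P_k$ and a matrix
$\widetilde H_k$ such that
\begin{equation}\label{eq:inv}
 \widetilde H_k\widetilde H_k^\top\preceq P,\qquad
 \|\widetilde H_k\|_F\le r_k,\qquad
 \|H_k-\widetilde H_k\|_F\le k\zeta r_k .
\end{equation}
For $k=0$ take $\widetilde H_0=H_0$ and $\mathcal P_0=\{H_0H_0^\top\}$.

Suppose that $P$ and $\widetilde H_{k-1}$ satisfy \eqref{eq:inv} at level
$k-1$. Put $Z=G\widetilde H_{k-1}U_k$ and $P'=GPG^\top$. Then
\[
 ZZ^\top\preceq P',\qquad\|Z\|_F\le r_k,\qquad\tr P'\le\tau_{k-1}r_k^2 .
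\]
The set $\mathcal I=\{i:P'_{ii}>\zeta^2\}$ depends only on $P$. By
\eqref{eq:sizes} and \eqref{eq:tau}, its size is at most
$\tau_Kr_k^2K^2r^2\le q$. Let $Y$ equal $\rho(Z)$ on the rows in $\mathcal I$
and zero on the other rows. Define
\[
 \widetilde H_k=aZ+Y.
\]
Each entry of $\widetilde H_k$ is $\bar\sigma(Z_{ij})$ or $aZ_{ij}$, so
$\|\widetilde H_k\|_F\le r_k$. For $i\notin\mathcal I$ we have
$|Z_{ij}|\le\zeta$, and hence $|\rho(Z_{ij})|\le\zeta|Z_{ij}|$. Therefore
\[
 \|H_k-\widetilde H_k\|_F
 \le\|H_k-\bar\sigma(Z)\|_F+\|\bar\sigma(Z)-\widetilde H_k\|_F
 \le\lambda(k-1)\zeta r_{k-1}+\zeta r_k=k\zeta r_k .
\]
Apply Lemma~\ref{lem:layer} with $b=r_k$ to the principal submatrix of $P'$ on
$\mathcal I$, and pad the resulting matrices with zeros. If $\mathcal I$ is
empty, use the zero matrix alone. This gives a family $\mathcal Q(P)$ with
$YY^\top\preceq Q$ for some $Q\in\mathcal Q(P)$. Consequently
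\[
 \widetilde H_k\widetilde H_k^\top\preceq\Big(1+\frac1K\Big)P'+(K+1)Q .
\]
Let $\mathcal P_k$ consist of these right-hand sides, for
$P\in\mathcal P_{k-1}$ and $Q\in\mathcal Q(P)$. It has the required size. Since
$\Xi4^{-J}\le1/n_*$, each of its members has trace at most
\[
 \Big(1+\frac1K\Big)\tau_{k-1}r_k^2+\Xi r_k^2\big(1+4^{-J}\tau_{k-1}r_k^2\big)
 \le\tau_kr_k^2 .
\]
This completes the induction.

\emph{The output layer.} Put $\varepsilon=r_{K+1}\sqrt{n_*}/r$ and
$z=G\widetilde H_KU_{K+1}\in\R^N$. By \eqref{eq:inv},
\[
 \|H_{K+1}-\bar\sigma(z)\|_2\le K\zeta r_{K+1}\le\varepsilon,\qquad
 \|z\|_2\le r_{K+1},\qquad zz^\top\preceq P':=GPG^\top
\]
for some $P\in\mathcal P_K$. By \eqref{eq:tau},
$\tr P'\le e(1+K\Xi)n_*\varepsilon^2$. Let $\mathcal U$ be spanned by the
eigenvectors of $P'$ with eigenvalue above $\varepsilon^2$. Then
$\dim\mathcal U\le e(1+K\Xi)n_*$, and $z$ is within $\varepsilon$ of its
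projection on $\mathcal U$. Since $r_{K+1}/\varepsilon\le\sqrt{n_*}$, the ball
of radius $r_{K+1}$ in $\mathcal U$ has an $\varepsilon$-net of size at most
$(1+2\sqrt{n_*})^{\dim\mathcal U}$.

Take one such net for each $P\in\mathcal P_K$ and apply $\bar\sigma$ to its
points. Every $H_{K+1}$ is within $3\varepsilon$ of one of the resulting
points. The logarithm of their number is at most
\[
 2KJ4^J\log(2q+1)+e(1+K\Xi)n_*\log(1+2\sqrt{n_*})\le CK^2\Lambda^4n_* .
\]
Since $f_\theta=(M/\alpha_\ell)(r/r_{K+1})H_{K+1}$, rescaling gives the
theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality in \eqref{eq:main} follows from Assumption~3, and the
second from Theorem~\ref{thm:cover} and Lemma~\ref{lem:gap}. Using instead the
single ball of radius $Mr/\alpha_\ell$ gives the term $2r$.

For the last assertion put $L=\lambda^{K+1}\CX/B$. Changing one weight matrix
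at a time shows that
$\|f_\theta-f_{\theta'}\|_2\le L\sum_k\|\W^{(k)}-\W'^{(k)}\|_2$ on $\Theta_B$.
By \cite[Lemma 5]{YLFZ}, we also have
$\|\nabla_{\W^{(k)}}f_\theta(v)\|_F\le L$ on $\Theta_B$. Each step of SGD
therefore moves each matrix by at most $\eta\alpha_\ell L$. Hence
\[
 \|f_{\theta_T}-f_{\theta_0}\|_2\le(K+1)\eta T\alpha_\ell L^2
 =\Gamma T/\alpha_\ell .
\]
Apply Lemma~\ref{lem:gap} to the ball of this radius around $f_{\theta_0}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:explicit}]
Let $t_0>0$ give equality in \eqref{eq:nstar}, so that $n_*=\min\{t_0,r^2\}$.
Let $t_1>0$ solve $t^2=r^2\prod_k\max\{1,r_k^2/t\}$. By monotonicity,
$t_1\le t_0\le2^{K/2}t_1$. For $\lambda\ge1$ the sequence $r_k$ is
nondecreasing, so
\[
 t_1=\max_{0\le j\le K}\Big(r\prod_{k=K-j+1}^Kr_k\Big)^{2/(j+2)}.
\]
Up to constants we may take $r_k=\lambda^k\CX$ and $r=r_{K+1}$. Then
$\sqrt{t_1}$ is the right side of \eqref{eq:explicit}, and it is at most $r$.
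If $\CX\ge\lambda^{(K-1)(K+2)/2}$, the term $j=K$ in the last display is at
most $r_1^2$. It then solves the equation for $t_1$, so it is the maximum.
\end{proof}

\section*{Appendix D: Proof of Theorem~\ref{thm:class}}

Implied constants in this appendix depend only on $\sigma$, its constants, and
$K$. Take the graph with $N\le n_*$ nodes and no edges, and let
\begin{equation}\label{eq:instance}
 g(\mathbf L)=C_gI_N,\qquad \X=\CX N^{-1/2}I_N .
\end{equation}
Fix $z_0$ with $y_0:=\sigma(z_0)\in[-1,1]\setminus\{0\}$.

\textbf{Step 1: one layer.} We claim that for every $x>0$ there are
$h\gtrsim1+x^2$ orthogonal vectors $s_1,\dots,s_h$ of norm at most $x$, and a
unit vector $\mathbf u$, such that $\langle\sigma(s_i),\mathbf u\rangle=A$ for
all $i$, where $|A|\gtrsim x$.

There is a function $\chi:\mathbb F_3\to\R$ with $\sum_i\chi(i)=0$ and
$\sum_i\sigma(\chi(i))\ne0$. Otherwise
$\sigma(a)+\sigma(b)+\sigma(-a-b)=0$ for all $a,b$, so $\sigma$ would be odd,
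additive and continuous, and hence linear.

Suppose that $x\ge\|\chi\|_2$. Let $h=3^l$ be the largest power of three with
$h\|\chi\|_2^2\le x^2$. For $i\in\mathbb F_3^l$ define $s_i\in\R^{3h}$ by
\[
 s_i(j,j_0)=\chi(\langle i,j\rangle+j_0),\qquad
 (j,j_0)\in\mathbb F_3^l\times\mathbb F_3 .
\]
Then $\|s_i\|_2^2=h\|\chi\|_2^2$. For $i\ne i'$, the pair
$(\langle i,j\rangle+j_0,\langle i',j\rangle+j_0)$ is equidistributed on
$\mathbb F_3^2$, so $s_i\perp s_{i'}$. With $\mathbf u$ the normalized all-ones
vector, we get $A=\sqrt{h/3}\sum_i\sigma(\chi(i))$, as required.

Suppose instead that $x<\|\chi\|_2$. Choose $x_0>0$ such that
$|\sigma(z)|\ge|\sigma'(0)|z/2$ on $[0,x_0]$. Take $h=1$,
$s_1=\min\{x,x_0\}\in\R$ and $\mathbf u=1$. This proves the claim.

\textbf{Step 2: merging the nodes.} We choose the weights so that the following
holds after layer $k$. The nodes are partitioned into $N_k$ classes $p$, which
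carry orthonormal vectors $\mathbf u_p\in\R^{d_k}$. Row $v$ of $\X^{(k)}$ has
inner product $A_k$ with $\mathbf u_p$ if $v\in p$, and $0$ otherwise. Moreover
$|A_k|\gtrsim r_k/\sqrt N$. For $k=0$ this holds with singleton classes.

Given layer $k-1$, apply Step~1 with $x=BC_g|A_{k-1}|\gtrsim r_k/\sqrt N$, and
call the resulting numbers $h_k$ and $A_k$. Merge the old classes into
$N_k=\lceil N_{k-1}/h_k\rceil$ groups of at most $h_k$ classes. Give each group
its own block of coordinates, with a copy of the vectors from Step~1. Assign to
the old classes $p$ in a group distinct vectors $s_p$ from that copy, and set
\[
 \W^{(k)}=\frac1{C_gA_{k-1}}\sum_p\mathbf u_ps_p^\top .
\]
This matrix has norm at most $B$. For $v\in p$, row $v$ of $\X^{(k)}$ equals
$\sigma(s_p)^\top$, which is supported on the block of the group of $p$. So the
property holds after layer $k$, with the groups as the new classes.

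Finally let $\W^{(K+1)}=z_0(C_gA_K)^{-1}\sum_p\mathbf u_p$, so that every node
has output $y_0$. Since $N\le n_*$, inequality \eqref{eq:nstar} gives
\[
 \prod_kh_k\gtrsim\prod_k(1+r_k^2/n_*)\ge n_*^2/r^2 .
\]
Hence $N_K=\lceil N/\prod_kh_k\rceil\lesssim1+Nr^2/n_*^2$. Using
$n_*\le r^2$, we obtain
\[
 \frac{\|\W^{(K+1)}\|_2^2}{B^2}\lesssim\frac{N\,N_K}{r^2}
 \lesssim\frac N{n_*}+\frac{N^2}{n_*^2}.
\]
So $\theta\in\Theta_B$ whenever $N\le c_1n_*$, for a small
$c_1=c_1(\sigma,K)\in(0,1)$.

Setting some rows of $\W^{(1)}$ to zero does not increase its norm. It changes
the outputs at the corresponding nodes to $0$ and leaves the others unchanged.
Thus every vector in $\{0,y_0\}^N$ equals $f_\theta$ for some
$\theta\in\Theta_B$.

\textbf{Step 3: the gap.} Take $N=\min\{m,\lfloor c_1n_*\rfloor\}$. Let the
node be uniform, and let the label be independent of it and uniform on
$\{0,y_0\}$. Every $f\in\{0,y_0\}^N$ has $R(f)=y_0^2/2$. Let $\Delta_v$ be the
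difference between the numbers of occurrences of $(v,y_0)$ and $(v,0)$ in
$\mathcal S$. Predicting a majority label at each node gives
\[
 R-R_{emp}=\frac{y_0^2}{2m}\sum_v|\Delta_v| .
\]
We have $\E\Delta_v^2=m/N$ and $\E\Delta_v^4\le m/N+3(m/N)^2\le4(m/N)^2$. By
H\"older's inequality, $\E|\Delta_v|\ge\frac12\sqrt{m/N}$. The expected
supremum is therefore at least $\frac14y_0^2\sqrt{N/m}$. \qed

\section*{Appendix E: Proof of Theorem~\ref{thm:sgd}}

Here $r_k=\lambda^k\CX$ and $r=r_{K+1}$. We first note that
\begin{equation}\label{eq:big}
 r_k^2\ge n_*\qquad(1\le k\le K+1).
\end{equation}
For $\lambda\le1$ this follows from $n_*\le r^2$. For $\lambda>1$, the right
side of \eqref{eq:nstar} at $t=r_1^2$ is at most $2^K\lambda^{K^2+K+2}\CX^2$.
By \eqref{eq:regime} this is at most $r_1^4$, so $n_*\le r_1^2$.

\textbf{Step 1: the instance.} Fix an even $C^2$ function $\varphi$,
nondecreasing on $[0,\infty)$, such that $\varphi(0)=0$ and
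\[
 \varphi=0.9\ \text{on }[0.5,0.8],\qquad
 \varphi(z)=z\ \text{on }[0.95,1.05],\qquad
 \varphi=1.1\ \text{on }[1.2,\infty).
\]
Let $\sigma=\varepsilon_0\varphi$, where the absolute constant
$\varepsilon_0\le1/2$ is small enough for Assumption~1. Put
$\gamma=\varepsilon_0^2/8$ and $\varepsilon=4^{-K-2}$.

Let $N$ be the largest power of two not exceeding $c_1\bar n/\log\bar n$. If
$c_1=c_1(K)$ is small, and $\bar n$ is large in terms of $K$, then
\[
 80\le N\le(\gamma/2)^{K+1}n_*,\qquad
 \vartheta:=2\varepsilon^{-2}\sqrt{N\log(40N)/m}\le1 .
\]
Use the graph and features \eqref{eq:instance}. Under $\mathcal D$ the node is
uniform and the label is an independent uniform sign.

Write $F=(\hat y/\varepsilon_0)^2$. Fix $C^2$ functions $\psi_1,\psi_2$ on
$[-1,1]$ that equal $F-1-\log F$ and $\log F$, respectively, for
$\hat y\in[0.9\varepsilon_0,1.1\varepsilon_0]$. On $[-1,1]^2$ define
\[
 \ell(\hat y,y)=\tfrac12+\varepsilon_1
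 \big(\vartheta\,\psi_1(\hat y)-y\,\psi_2(\hat y)\big).
\]
Assumption~2 holds with the stated constants when $\varepsilon_1$ is a small
absolute constant.

\textbf{Step 2: a family of networks indexed by a tree.} For $1\le k\le K+1$,
let $h_k$ be the largest power of two not exceeding $\gamma^kr_k^2/N$. By
\eqref{eq:big} and the bound on $N$, we have $h_k\ge r_k^2/n_*\ge1$. Together
with \eqref{eq:nstar}, this gives $\prod_{k=1}^{K+1}h_k\ge2^{-K}n_*\ge N$. So
we can write $N=\prod_{k=1}^{K+1}l_k$ with powers of two $1\le l_k\le h_k$.

Form a rooted tree whose leaves, at level $0$, are the $N$ nodes, and in which
every vertex at level $k$ has $l_k$ children. The root is at level $K+1$. For
$1\le k\le K$, give each vertex $p$ at level $k$ its own block of $h_k$ neurons
in layer $k$, with indicator vector $\mathbf 1_p$. Give its children $u$
distinct rows $s_u$ of an $h_k\times h_k$ Hadamard matrix, placed on this
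block. For a leaf $v$ put $\mathbf 1_v=\mathbf e_v$, and for $u$ at level $K$
put $s_u=1\in\R$.

Given one scalar $\omega_u$ for each vertex other than the root, define
\begin{equation}\label{eq:family}
 \W^{(k)}=b_k\sum_{u\text{ at level }k-1}\omega_u\mathbf 1_us_u^\top,\qquad
 b_1=\frac{\sqrt N}{C_g\CX},\qquad
 b_k=\frac1{\varepsilon_0C_gh_{k-1}}\quad(k\ge2).
\end{equation}
We initialize at $\omega\equiv1$. Suppose that all $|\omega_u|\le2$. By
orthogonality, and since $h_k\le2\gamma\lambda^2h_{k-1}$ for $k\ge2$,
\[
 \|\W^{(1)}\|_2^2\le\frac{4B^2Nh_1}{r_1^2}\le B^2,\qquad
 \|\W^{(k)}\|_2^2\le\frac{4B^2h_k}{\varepsilon_0^2\lambda^2h_{k-1}}\le B^2 .
\]

Let $u_0=v,u_1,\dots,u_K$ be the path upward from a leaf $v$. Define
$z_1=\omega_v$ and $z_k=\omega_{u_{k-1}}\varphi(z_{k-1})$. Since $\sigma$ is
even, induction shows that the preactivation of $v$ in layer $k$ is
$z_ks_{u_{k-1}}^\top$, and that its activation is
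$\sigma(z_k)\mathbf 1_{u_k}^\top$ for $k\le K$. In particular
$f_\theta(v)=\varepsilon_0\varphi(z_{K+1})$.

\textbf{Step 3: SGD stays in the family and satisfies Assumption 3.} For
$k\le K$, the gradient of $f_\theta(v)$ with respect to row $v$ of $\X^{(k)}$
lies in the column space of $\W^{(k+1)}$. It is therefore constant on each
block. Backpropagation multiplies it entrywise by
$\sigma'(z_ks_{u_{k-1}})=\sigma'(z_k)s_{u_{k-1}}$, where we used that $\sigma'$
is odd. The product is a multiple of $s_{u_{k-1}}$. Hence
$\nabla_{\W^{(k)}}f_\theta(v)$ is a multiple of
$\mathbf 1_{u_{k-1}}s_{u_{k-1}}^\top$. The same is clear for $k=K+1$.

So SGD on all the weights preserves the form \eqref{eq:family}. The matrices
$\mathbf 1_us_u^\top$ in one layer are orthogonal for the Frobenius inner
product. The update of a vertex $u$ at level $j$ is therefore
\[
 \omega_u\leftarrow\omega_u-\eta\mu_j\frac{\partial\ell}{\partial\omega_u},
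 \qquad\mu_j=\|b_{j+1}\mathbf 1_us_u^\top\|_F^{-2},
\]
and $\mu_j$ depends only on the level.

Let $\Omega$ be the cube on which all $\omega_u\in[0.6,1.5]$. On $\Omega$ we
have $z_k\ge0.54$ and $\varphi(z_k)\in[0.9,1.1]$ for all $k$. The derivative
with respect to $\omega_{u_{k-1}}$ contains the factor $\varphi'(z_k)$. It
vanishes unless $z_k\in(0.8,1.2)$, and in that case
$\omega_{u_{k-1}}\in(0.7,1.4)$. Take $\eta$ so small that a step from $\Omega$
changes each coordinate by at most $0.1$. Then no run of SGD leaves $\Omega$,
and Assumption~3 holds.

\textbf{Step 4: good samples.} Let $m_v$ be the number of samples at $v$ and
let $\bar y_v$ be their mean label. Put $p_v=m_v/m$ and
$\beta_v=\bar y_v/\vartheta$. Call $\mathcal S$ good if
\[
 \max_v|Np_v-1|\le\varepsilon,\qquad
 \max_v|\beta_v|\le\varepsilon^2,\qquad
 \sum_vm_v\bar y_v^2\ge N/2 .
\]
By Chernoff's bound and $\vartheta\le1$, the first condition fails with
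probability at most $2Ne^{-\varepsilon^2m/(3N)}\le1/20$. Condition on sampled
nodes for which it holds. By Hoeffding's inequality, the second fails with
probability at most $2Ne^{-\vartheta^2\varepsilon^4m/(4N)}=1/20$. The variables
$m_v\bar y_v^2$ are independent, with mean $1$ and variance at most $2$. By
Chebyshev's inequality, the third fails with probability at most
$8/N\le1/10$. So $\mathcal S$ is good with probability at least $4/5$.

\textbf{Step 5: the gradient flow.} Fix a good sample and consider the flow
$\dot\omega_u=-\mu_j\,\partial R_{emp}/\partial\omega_u$ started at
$\omega\equiv1$. Put $a_u=\omega_u^2-1$. We claim that the flow never reaches
the boundary of the box
\[
 \Omega_0=\{\omega>0:\ |a_u|\le\varepsilon4^{-j}
 \text{ for all $j$ and all $u$ at level $j$}\}\subset\Omega .
\]
On $\Omega_0$, the sum of $|a_u|$ along any path is at most $4\varepsilon/3$.
All $z_k$ then lie in $(0.95,1.05)$, where $\varphi$ is the identity. Hence
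$F_v:=(f_\theta(v)/\varepsilon_0)^2=\prod_{i=0}^K(1+a_{u_i})$, and
\[
 R_{emp}=\tfrac12+\varepsilon_1\vartheta\sum_vp_v
 \big(F_v-1-(1+\beta_v)\log F_v\big).
\]
Write $v\le u$ when the leaf $v$ equals or descends from $u$. For $u$ at level
$j$ we obtain
\begin{equation}\label{eq:flow}
 \dot a_u=-4\mu_j\varepsilon_1\vartheta\sum_{v\le u}p_v(F_v-1-\beta_v).
\end{equation}
All $a_u$ vanish at time zero. By \eqref{eq:flow}, for each $i<j$ the sum of
$a_{u'}$ over the descendants $u'$ of $u$ at level $i$ equals
$(\mu_i/\mu_j)a_u$, as long as the flow has stayed in $\Omega_0$. In particular
this sum has the sign of $a_u$.

On $\Omega_0$ we have $|F_v-1-\sum_ia_{u_i}|\le2\varepsilon^2$. Since the
sample is good, it follows that
\begin{equation}\label{eq:lin}
 \Big|Np_v(F_v-1-\beta_v)-\sum_{i=0}^Ka_{u_i}\Big|
 \le3\varepsilon^2+\varepsilon\Big(\frac{4\varepsilon}3+3\varepsilon^2\Big)
 \le5\varepsilon^2 .
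\end{equation}
Suppose that $a_u=\varepsilon4^{-j}$ at the first time the boundary is reached.
Average $\sum_ia_{u_i}$ over the leaves $v\le u$. The levels below $j$
contribute a nonnegative amount, because all vertices of one level have equally
many leaves. Level $j$ contributes $\varepsilon4^{-j}$, and the higher levels
contribute at least $-\varepsilon4^{-j}/3$. By \eqref{eq:lin}, the average of
$Np_v(F_v-1-\beta_v)$ is at least
$\frac23\varepsilon4^{-j}-5\varepsilon^2>0$. Thus $\dot a_u<0$, which is
impossible at a first hitting time. The case $a_u=-\varepsilon4^{-j}$ is
symmetric, and the claim follows.

The flow is a gradient flow confined to a compact set, so all its limit points
are stationary. Equation \eqref{eq:flow} at the leaves then shows that
$F_v\to1+\beta_v$ for every $v$. On $\Omega$ we have $R\ge1/2$, because the
labels are centred and $F-1-\log F\ge0$. Using
$(1+\beta)\log(1+\beta)-\beta\ge\beta^2/3$ for $|\beta|<1$, we conclude that
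\[
 \liminf_{t\to\infty}(R-R_{emp})
 \ge\frac{\varepsilon_1\vartheta}3\sum_vp_v\beta_v^2
 \ge\frac{\varepsilon_1N}{6\vartheta m}
 =\frac{\varepsilon_1\varepsilon^2}{12}\sqrt{\frac{N}{m\log(40N)}}=:\Delta .
\]

\textbf{Step 6: from the flow to SGD.} There are finitely many possible
samples. So there is a time $\tau>0$ at which the flow has gap at least
$3\Delta/4$ for every good sample. Set $\eta=\tau/T$.

The per-sample vector fields are bounded and Lipschitz on the cube $\Omega$,
which contains the flow and, for large $T$, all iterates. SGD is the Euler
scheme of the flow plus martingale increments, whose partial sums have second
moment $O(\eta^2T)$. The Euler errors also sum to $O(\eta^2T)$. Thus the
numbers $e_t=\E_{\mathcal A}\|\omega_t-\omega(t\eta)\|_2$ satisfy
\[
 e_t\le O(\eta)\sum_{s<t}e_s+O(T^{-1/2})\qquad(t\le T),
\]
with constants independent of $T$. Gronwall's inequality gives
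$e_T=O(T^{-1/2})$. Since $R-R_{emp}$ is Lipschitz on $\Omega$, for all large
$T$ we have $\gap\ge\Delta/2$ on every good sample. Finally,
$c_1\bar n/(2\log\bar n)\le N\le\bar n$, so
$\Delta/2\ge c(K)\sqrt{\bar n/m}/\log\bar n$. \qed

\end{document}
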